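\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\cI}{\mathcal I}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cL}{\mathcal L}
\newcommand{\cS}{\mathcal S}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cH}{\mathcal H}
\newcommand{\cC}{\mathcal C}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\rest}{\mathbf o}
\newcommand{\one}{\mathbf 1}
\newcommand{\ind}[1]{\mathbb I\{#1\}}
\newcommand{\tmax}{\tau_{\max}}
\newcommand{\ls}{\lambda_\Sigma}

\begin{document}
\title{Stability of skill-based queues with arbitrary deterministic waiting time thresholds and type-dependent service times}
\author{Claude}
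\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study skill-based queues with Poisson arrivals and First--Come--First--Served service, in which each compatibility line opens to a customer after a deterministic waiting time. Van Kempen, Anton and Sloothaak found the stability region when service times are exponential with server-dependent rates and no server has two lines with a positive threshold. We prove two extensions, both for every compatibility graph and all finite thresholds. First, we find the exact stability region for general service time distributions whose means factor into a type term and a server term. Second, we allow arbitrary means, under hazard rate bounds that all phase-type distributions satisfy. We show that the thresholds then have no influence on whether the busy period has an exponential moment, nor on whether the system is exponentially transient. This proof needs no knowledge of the stability region. It builds a Lipschitz Lyapunov function from the busy period under one choice of thresholds, and shows that this function has negative drift under every other choice.
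\end{abstract}

\section{Introduction}
A server that helps with customers outside its specialty shortens their wait, but it is often slower with them. Waiting time thresholds are a common compromise: server $j$ may take a type-$i$ customer only once that customer has waited $\tau_{ij}$ time units. We consider such systems with Poisson arrivals and First--Come--First--Served (FCFS) service among the eligible customers, and ask whether the thresholds can change stability.

Van Kempen, Anton and Sloothaak~\cite{KAS} proved that they cannot, under three restrictions: service times are exponential, their rates depend only on the server, and each server has at most one line with a positive threshold. They left open both the removal of the last restriction and the case of rates $\mu_{ij}$ that also depend on the type. We know of no later stability result for this model. The second problem is the harder one. With rates $\mu_{ij}$, thresholds change the amount of work in the system, because they change where customers are served. They also remain active for types with short waits, however congested the other types are.

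We address both problems. Theorem~\ref{thm:region} gives the exact stability region for all thresholds and all service time distributions with finite means of the form $\beta_i/\mu_j$. Theorem~\ref{thm:invariance} allows arbitrary means, under a hazard rate assumption that covers exponential service times with any rates $\mu_{ij}$. It states that exponential stability and exponential transience, as defined in Section~\ref{sec:notions}, do not depend on the thresholds. For general means we do not decide whether thresholds can affect the positive recurrence of a system that has neither property.

Several methods are available for related questions. One is to compute the stationary law. Without thresholds, and for exponential server-dependent service times, it has product form under suitable rules for choosing among idle servers~\cite{VAW,AW}. No such formula is available in our setting.

Another is the fluid approach~\cite{Dai}. For systems without thresholds, Foss and Chernova~\cite{FC} obtained stability conditions when service times depend only on the server or only on the type. Nov, Weiss and Zhang~\cite{NWZ} studied the fluid model further, in particular on trees and complete bipartite graphs. When service times depend on both type and server, an example in~\cite{FC} shows that the means do not determine stability. Theorem~\ref{thm:invariance} therefore cannot be proved by checking a load condition for each choice of thresholds.

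A third method follows the waiting time of the first customer in each queue~\cite{KNN}. In~\cite{KAS} this vector is treated as a piecewise deterministic Markov process~\cite{Davis}. Thresholds force jumps of this process, and the resulting boundary condition on the Lyapunov function is what limits~\cite{KAS} to one threshold line per server.

We record instead how far each queue has been searched. The idea of leaving unexamined customers unrevealed comes from the product form literature~\cite{VAW,AW}. Here it lets us compare nearby initial states, so that the logarithm of an exponential moment of the remaining busy period becomes a Lipschitz function. We transfer the drift of this function to other thresholds by induction over subsystems. The decomposition is in the spirit of the induced chains for random walks in an orthant~\cite{FMM}, and we classify subsystems by their spectral radius, a quantity studied for queueing networks in~\cite{IR}. The links between drift conditions and exponential moments of hitting times are classical~\cite{Hajek,MT}. The weighted sum of squares and the level set argument in the proof of Theorem~\ref{thm:region} are adapted from~\cite{KAS}.

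Our contributions are thus the following. First, we remove the structural and distributional restrictions from the theorem of~\cite{KAS} and extend it to factorized means. Second, we prove that exponential stability and exponential transience are independent of the thresholds for arbitrary means, under the hazard rate assumption. Third, we give a way to carry a Lyapunov function from one system to another without computing it.

Section~\ref{sec:model} describes the model and its Markov representation. Section~\ref{sec:stab} states the theorems and the main steps of their proofs. Section~\ref{sec:example} applies them to the $X$-model, and Section~\ref{sec:relax} discusses what remains open. All proofs are in Appendix~\ref{app:proofs}.

\section{Model and frontier formulation}
\label{sec:model}
There are finite sets $\cI$ of customer types and $\cJ$ of servers, and a set $\cL\subseteq\cI\times\cJ$ of compatibility lines. Every type and every server has at least one line. For $\cA\subseteq\cI$, let $\cS(\cA)$ be the set of servers compatible with some type in $\cA$. Type-$i$ customers arrive in a Poisson process of rate $\lambda_i>0$, and $\ls:=\sum_i\lambda_i$. The successive service times on line $(ij)$ are i.i.d.\ with a distribution $G_{ij}$ on $(0,\infty)$ of finite mean $m_{ij}$. All these primitives are independent.

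Line $(ij)$ has a threshold $\tau_{ij}\in[0,\infty)$, and a type-$i$ customer is eligible for server $j$ once it has waited $\tau_{ij}$. Service is non-preemptive. A server that finishes takes the oldest customer eligible for it, and idles if there is none. A customer that becomes eligible for idle servers goes to the one with the smallest index. Simultaneous completions are handled in order of server index. The model of~\cite{KAS} is the case where $G_{ij}$ is exponential with rate $\mu_j$.

We write $\tmax$ for the largest threshold; when two threshold vectors are compared, the maximum is over both. The maximum norm is $\|\cdot\|$, the all-ones vector is $\one$, and $u_\cA$ is the restriction of a vector $u$ to $\cA$.

\subsection{The frontier process}
Let $\Pi_i$ be the Poisson process of type-$i$ arrival times, extended to the whole real line. We define a \emph{frontier} $U_i(t)\ge0$ such that the type-$i$ customers who are waiting at time $t$, or have yet to arrive, are exactly the points of $\Pi_i$ after
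\[
 a_i(t):=t-U_i(t).
\]
The state $s_j$ of server $j$ is either \emph{idle} or the pair formed by the type in service and the elapsed service time. A server that is not idle is \emph{occupied}. Let
\[
 \bar\tau_i(s):=\min\{\tau_{ij}:(ij)\in\cL,\ j\text{ idle}\},\qquad \min\emptyset:=\infty .
\]
The state space $E$ consists of all $x=(u,s)$ with $u\in\R_{\ge0}^{\cI}$ and $u_i\le\bar\tau_i(s)$ for all $i$. The process $X(t)=(U(t),S(t))$ evolves by three rules.

\paragraph{Flow.} $U_i$ grows at unit rate while it is below $\bar\tau_i(S)$, and is constant while it equals $\bar\tau_i(S)$.

\paragraph{Start at an idle server.} While $U_i=\bar\tau_i(S)$, the position $a_i$ advances at unit rate. When it reaches a point of $\Pi_i$, that customer has just become eligible for an idle server. It starts service at the lowest-indexed server attaining $\bar\tau_i(S)$.

\paragraph{Scan.} Suppose that server $j$ finishes when the frontier vector is $u$. A level $v$ is then lowered continuously from $\|u\|$ to $0$, in zero time, while
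\[
 U_i=\min\{u_i,\max\{v,\tau_{ij}\}\}\qquad\text{for all $i$ with }(ij)\in\cL .
\]
The scan stops as soon as some $a_i$ reaches a new point of $\Pi_i$. That customer has waited exactly $v$, is the oldest one eligible for $j$, and starts service there. If no point is found, $j$ becomes idle.

\medskip
These rules reproduce the service policy. Each $a_i$ is nondecreasing, and the history of $X$ reveals nothing about $\Pi_i$ beyond $a_i$. By the strong Markov property of Poisson processes, $X$ is a right-continuous strong Markov process. It does not explode, since only finitely many customers can start service in a bounded interval. Under $\PP_x$ the type-$i$ customers are the points of $\Pi_i$ in $(-u_i,\infty)$, so $u=0$ with all servers idle is the empty system.

Let $r_j(t)$ be the residual service time of server $j$, equal to zero if $j$ is idle. Let $N_{ij}(t)$ be the number of services started on line $(ij)$ during $(0,t]$, and put
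\[
 \Xi(t):=\sup_{0\le t'\le t}\|U(t')-U(0)\|,\qquad
 T:=\inf\{t\ge0:\text{all servers are idle at time }t\}.
\]

\subsection{Notions of stability}
\label{sec:notions}
Let $\rest$ be the state in which all servers are idle and $u_i=\min_j\tau_{ij}$ for all $i$. The rules give $U_i(t)\ge\min\{U_i(0)+t,\min_j\tau_{ij}\}$. Hence, from time $\tmax$ on, and also after any visit to $\rest$, all servers are idle exactly when $X=\rest$. The process leaves $\rest$ at rate $\ls$. With probability $\lambda_i/\ls$ it moves to the state $x_i$ in which a type-$i$ service has just started. The \emph{busy period} $R\in(0,\infty]$ is the time $T$ under this mixture of initial states.

\begin{definition}
The system is
\begin{itemize}
\item \emph{stable} if $\E R<\infty$;
\item \emph{exponentially stable} if $\E e^{\theta R}<\infty$ for some $\theta>0$;
\item \emph{exponentially transient} if $\PP(R=\infty)>0$ and $\E[e^{\theta R};R<\infty]<\infty$ for some $\theta>0$;
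\item \emph{borderline} if it is neither exponentially stable nor exponentially transient.
\end{itemize}
\end{definition}

For the $M/M/1$ queue, the last three cases correspond to a load below, above and equal to one.

Stability is the same as positive recurrence of the empty state. Indeed, all servers of an empty system are idle, and if all servers are idle throughout $[t,t+\tmax]$ then the system is empty at time $t$. So the system is empty for a positive long-run fraction of time if and only if $\E R<\infty$.

\section{Stability conditions}
\label{sec:stab}
We say that the means \emph{factorize} if there are $\beta_i,\mu_j>0$ with $m_{ij}=\beta_i/\mu_j$ for all $(ij)\in\cL$. This covers means that depend only on the server or only on the type. It also covers all means when the compatibility graph is a forest, as one sees by solving for the factors along each tree. For factorized means the stability condition is
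\begin{equation}
\label{eq:hall}
 \sum_{i\in\cA}\lambda_i\beta_i<\sum_{j\in\cS(\cA)}\mu_j
 \qquad\text{for all }\emptyset\ne\cA\subseteq\cI .
\end{equation}
The exponential statements need some regularity of the service times.

\begin{assumption}
\label{ass:hazard}
There are $0<h_0\le h_1<\infty$ and $y_0\ge0$ such that every $G_{ij}$ has a density whose hazard rate is at most $h_1$ on $[0,\infty)$ and at least $h_0$ on $[y_0,\infty)$.
\end{assumption}

Phase-type distributions satisfy this with $y_0=1$. Their hazard rate is at most the largest absorption rate. For the lower bound at $y\ge1$, condition on the phase at time $y-1$ and note that from every phase the absorption time has positive density at $1$.

\begin{theorem}
\label{thm:region}
Suppose that the means factorize, and let the thresholds be arbitrary.
\begin{enumerate}
\item[(a)] The system is stable if and only if \eqref{eq:hall} holds. In that case $\rest$ is reached in finite mean time from every state.
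\item[(b)] Suppose that Assumption~\ref{ass:hazard} also holds. The system is exponentially stable if \eqref{eq:hall} holds, and exponentially transient if the reverse strict inequality holds for some $\cA$.
\end{enumerate}
\end{theorem}

For exponential service times and $\beta_i=1$, part (a) is \cite[Theorem~1]{KAS} without the restriction on the threshold lines. The initial states of~\cite{KAS} prescribe the first customer of each queue, but this makes no difference to recurrence. Those customers enter service in finite time, after which $X$ describes the system.

\begin{theorem}
\label{thm:invariance}
Suppose that Assumption~\ref{ass:hazard} holds, and let the means be arbitrary. If the system is exponentially stable for one threshold vector in $[0,\infty)^{\cL}$, then it is exponentially stable for all of them. The same holds for exponential transience, and hence for being borderline.
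\end{theorem}

We now outline the proofs, which are completed in Appendices~\ref{app:region} and~\ref{app:invariance}. Both start from the following estimates.

\begin{lemma}
\label{lem:basic}
There are $C,\kappa>0$ such that for all $x=(u,s)\in E$:
\begin{enumerate}
\item[(a)] $\sum_j\E_xN_{ij}(t)=\lambda_i\,\E_x[t+u_i-U_i(t)]$ for all $i$ and $t\ge0$;
\item[(b)] $\E_x\Xi(t)^2\le Ct^2$ for $t\ge1$, and $\sup_{x'\in E}\E_{x'}e^{\kappa\Xi(t)}<\infty$ for every $t$;
\item[(c)] $\PP_x(X(t)=\rest)\ge e^{-\ls(\|u\|+t)}\prod_j\PP_x(r_j(0)\le t)$ for $t\ge\tmax$.
\end{enumerate}
\end{lemma}

\emph{Assumption~\ref{ass:hazard} is in force for the rest of this section.} We add an auxiliary server state, called \emph{vacation}. It counts as occupied, lasts an exponential time of rate $h_1$, ends with a scan, and is never re-entered. Its remaining length is also denoted by $r_j$, and Lemma~\ref{lem:basic} holds on the enlarged state space. Let $u^\circ$ be the state with frontier vector $u$ and all servers on vacation. In every state, the residual times of the occupied servers are independent, and each has a density $g_j$ with
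\begin{equation}
\label{eq:residual}
 h_0e^{-h_1r}\ind{r\ge y_0}\le g_j(r)\le h_1,
 \qquad
 e^{-h_1r}\le\PP_x(r_j(0)>r)\le e^{-h_0(r-y_0)} .
\end{equation}

The first step compares initial states. Frontiers can be raised by waiting, and lowered by conditioning on gaps in the arrival processes.

\begin{lemma}
\label{lem:compare}
Let $\varphi:[0,\infty]\to[0,\infty)$ be nondecreasing on $[0,\infty)$, with any value at $\infty$, and let $V(x):=\E_x\varphi(T)$. There are $\ell,c>0$ such that
\begin{enumerate}
\item[(a)] $V(u^\circ)\ge e^{-\ell\|u-v\|}V(v^\circ)$ for all $u,v\in\R_{\ge0}^\cI$;
\item[(b)] $V(u,s)\ge c\,V(u^\circ)$ for every state $(u,s)$ with an occupied server.
\end{enumerate}
\end{lemma}

The second step is one criterion for both exponential properties. Call $F:\R_{\ge0}^\cI\to\R$ a \emph{drift function} if it is Lipschitz and if, for every sufficiently large $t$, there is $K<\infty$ with
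\begin{equation}
\label{eq:drift}
 \E_xF(U(t))\le F(u)-1\qquad\text{for all }x=(u,s)\in E\text{ with }\|u\|>K .
\end{equation}

\begin{lemma}
\label{lem:criterion}
Let $F$ be a drift function. If $F$ is bounded below, the system is exponentially stable. Otherwise it is exponentially transient.
\end{lemma}

For Theorem~\ref{thm:region} we can write down drift functions explicitly. For Theorem~\ref{thm:invariance}, suppose that the system with thresholds $\tau$ is not borderline. Fix $\theta>0$ with $\E[e^{\theta R};R<\infty]<\infty$ and define, with respect to these thresholds,
\begin{equation}
\label{eq:F}
 F(u):=\log\E_{u^\circ}\bigl[e^{\theta T};T<\infty\bigr].
\end{equation}

\begin{lemma}
\label{lem:F}
The function \eqref{eq:F} is finite and $\ell$-Lipschitz. It is bounded below if and only if the system with thresholds $\tau$ is exponentially stable. Moreover, for all $u$ and $t\ge0$,
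\begin{equation}
\label{eq:Fdecay}
 \E_{u^\circ}\bigl[e^{F(U(t))-F(u)};T>t\bigr]\le c^{-1}e^{-\theta t}.
\end{equation}
\end{lemma}

The third step shows that this $F$ is a drift function under any other thresholds $\tau'$. We use states in which the frontiers have a wide gap. For $\cB\subseteq\cI$, let
\[
 E(\cB,K,M):=\{(u,s)\in E:\ u_i\le K\text{ for }i\in\cB,\ \ u_i\ge M\text{ for }i\notin\cB\}.
\]
For $\cB\ne\cI$, put $\cH:=\cI\setminus\cB$ and consider two smaller systems.
\begin{itemize}
\item \emph{Subsystem $\cB$} has types $\cB$, servers $\cJ\setminus\cS(\cH)$, and the lines between them with their thresholds. Its frontier process is $X^\cB$. Each of its servers has a line, but a type may be \emph{isolated}, that is, have no line. The frontier of an isolated type grows at unit rate forever.
\item The \emph{upper system} has types $\cH$, servers $\cS(\cH)$, and the lines between them with all thresholds zero. Its frontier vector is $Y$.
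\end{itemize}
Both start from the restriction of $x$, with the same residual times as $X$, and use the same primitives as $X$. They are independent because they use disjoint sets of primitives.

\begin{lemma}
\label{lem:split}
Let $\cB\ne\cI$, $L\ge1$, $M>K+L+\tmax$ and $x\in E(\cB,K,M)$. On the event
\[
 \Omega:=\{Y_i(t)>K+L+\tmax\text{ for all }i\in\cH\text{ and }t\le L\},
\]
the full system coincides during $[0,L]$ with the pair of smaller systems, and the servers in $\cS(\cH)$ stay occupied. For fixed $K$ and $L$, we have $\PP_x(\Omega)\to1$ as $M\to\infty$, uniformly in $x\in E(\cB,K,M)$.
\end{lemma}

In such states the thresholds act only inside subsystem $\cB$. A subsystem either spends little time in bounded sets, or is found at rest with a probability that does not decay exponentially.

\begin{lemma}
\label{lem:dichotomy}
Consider a system in which isolated types are allowed.
\begin{enumerate}
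\item[(a)] If it has an isolated type or is exponentially transient, then for every $K$,
\[
 \sup_x\E_x\int_0^\infty\ind{\|U(t)\|\le K}\,dt<\infty .
\]
\item[(b)] Otherwise, $\PP_{0^\circ}(X(t)=\rest)=e^{-o(t)}$ as $t\to\infty$.
\end{enumerate}
\end{lemma}

Call $\cB\subsetneq\cI$ \emph{persistent} if it is empty, or if subsystem $\cB$ with thresholds $\tau$ falls under case (b). For such $\cB$, the decay in \eqref{eq:Fdecay} must come from the upper system, which does not depend on the thresholds. This gives the key estimate. We write $\PP'$ and $\E'$ for the system with thresholds $\tau'$.

\begin{lemma}
\label{lem:local}
Let $F$ be given by \eqref{eq:F}, let $\cB$ be persistent, and let $K,\varepsilon>0$. For every sufficiently large $L$ there is $M$ such that
\[
 \PP'_x\Bigl(F(U(L))-F(u)>-\tfrac12\theta L,\ \ U_i(L)\le K\text{ for all }i\in\cB\Bigr)\le\varepsilon
\]
for all states $x=(u,s)\in E(\cB,K,M)$ of the system with thresholds $\tau'$.
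\end{lemma}

The proof of Theorem~\ref{thm:invariance} ends with an averaging argument. Among many scales, there is one at which the frontiers have a gap most of the time. By induction on the number of types and Lemma~\ref{lem:dichotomy}(a), the set below the gap is usually persistent, and then Lemma~\ref{lem:local} applies.

\section{Illustrative example: the $X$-model}
\label{sec:example}
Let $\cI=\cJ=\{1,2\}$, let all four lines be present, and let service on line $(ij)$ be exponential with rate $\mu_{ij}$. The means factorize only if $\mu_{11}\mu_{22}=\mu_{12}\mu_{21}$, but the two theorems together handle all rates. Put
\[
 \Phi:=\sum_{j=1}^2\Bigl(\frac{\lambda_1}{\mu_{1j}}+\frac{\lambda_2}{\mu_{2j}}\Bigr)^{-1}.
\]
When all thresholds are zero, the types are i.i.d.\ marks that play no role in routing. The busy period is then that of a system with a single type of rate $\ls$, whose service time at server $j$ is hyperexponential with mean $\sum_i\lambda_i/(\ls\mu_{ij})$. Theorem~\ref{thm:region} applies to this system, and \eqref{eq:hall} reads $\Phi>1$. By Theorem~\ref{thm:invariance}, for \emph{every} threshold vector the $X$-model is exponentially stable if and only if $\Phi>1$, and it is exponentially transient if $\Phi<1$. The same argument works on any complete bipartite graph.

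For instance, take $\lambda_1=\lambda_2=1$, $\mu_{11}=\mu_{22}=2$ and $\mu_{12}=\mu_{21}=1/2$. Without the two slow lines, the system consists of two $M/M/1$ queues with load $1/2$. With them, $\Phi=4/5$, so the system is transient however large their thresholds are. Congestion collapse through inefficient sharing is known for the many-server $X$-model under controls based on queue lengths~\cite{PW}. Here no finite waiting time threshold prevents it.

\section{Possible relaxation of the assumptions}
\label{sec:relax}
For factorized means, Theorem~\ref{thm:region}(a) settles stability with no further assumption. For other means, one question remains under Assumption~\ref{ass:hazard}: can a system be stable for some thresholds and unstable for others? By Theorem~\ref{thm:invariance}, such a system would be borderline for all thresholds, so its stable version would have a busy period with a finite mean and no exponential moment. We neither exclude nor construct this behavior. In other queueing networks, stability without exponential tails does occur even with exponential primitives~\cite{GM}.

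Assumption~\ref{ass:hazard} is used mainly to compare residual times with vacations, in Lemmas~\ref{lem:compare} and~\ref{lem:local}. This comparison fails for deterministic service times, which are therefore covered only by Theorem~\ref{thm:region}(a).

\subsection{Other extensions}
The authors of~\cite{KAS} also propose priority rules among eligible customers. Our proof does not cover them. A type with short waits could then take a server from a type with long waits, so Lemma~\ref{lem:split} fails. Renewal arrivals would also need new arguments, since the frontier process and Lemma~\ref{lem:compare} rely on the Poisson property.

\appendix
\section{Proofs}
\label{app:proofs}

\subsection{Proof of Theorem~\ref{thm:region}}
\label{app:region}
\begin{proof}
Put $\alpha_i:=\lambda_i\beta_i$, and write $\alpha(\cdot)$ and $\mu(\cdot)$ for sums over sets. Let $W_{ij}(t)$ be the total length of the services started on line $(ij)$ during $(0,t]$, with $W_{ij}=0$ if $(ij)\notin\cL$. Whether the $k$-th service on a line starts by time $t$ is independent of its length, so $\E_xW_{ij}(t)=m_{ij}\E_xN_{ij}(t)$. Multiplying Lemma~\ref{lem:basic}(a) by $\beta_i$ and summing gives
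\begin{equation}
\label{eq:balance}
 \sum_{i\in\cA}\alpha_i\,\E_x[U_i(t)-u_i]
 =t\,\alpha(\cA)-\sum_{j\in\cS(\cA)}\mu_j\sum_{i\in\cA}\E_xW_{ij}(t).
\end{equation}
Let $Z(t)$ be the length of the longest service started during $(0,t]$, or zero if there is none. By the same independence, for every $a>0$,
\[
 \E_xZ(t)\le a+\sum_{(ij)\in\cL}\E_xN_{ij}(t)\int(y-a)^+\,G_{ij}(dy).
\]
Lemma~\ref{lem:basic}(a) and (b) give $\sup_x\E_xN_{ij}(t)=O(t)$. Since $a$ is arbitrary,
\begin{equation}
\label{eq:z}
 z(t):=\sup_x\E_xZ(t)=o(t).
\end{equation}

\emph{Necessity in (a).} Suppose that the system is stable. Start in $\rest$, and let $t_n$ be the $n$-th return time to $\rest$. The cycles are i.i.d.\ with finite mean length, so $N_{ij}(t_n)/t_n$ converges almost surely to a constant $\nu_{ij}$; set $\nu_{ij}=0$ off $\cL$. Since $a_i(t_n)-a_i(0)=t_n$, we have $\sum_j\nu_{ij}=\lambda_i$. All services started before $t_n$ have ended by then, and every server is idle while $X=\rest$. The strong law therefore gives
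\[
 \sum_{i:(ij)\in\cL}\nu_{ij}m_{ij}\le1-\frac1{1+\ls\E R}<1\qquad\text{for every }j .
\]
For nonempty $\cA$ it follows that
$\alpha(\cA)=\sum_{j\in\cS(\cA)}\mu_j\sum_{i\in\cA}\nu_{ij}\beta_i/\mu_j<\mu(\cS(\cA))$.

\emph{A drift estimate.} Suppose that \eqref{eq:hall} holds. Choose $\varepsilon,\eta>0$ with $\alpha(\cA)-(1-\varepsilon)\mu(\cS(\cA))\le-\eta$ for all nonempty $\cA$. Fix $L\ge1$, and put
\[
 \Delta:=U(L)-u,\qquad q(x):=\sum_j\mu_j\,\E_x\min\{r_j(0),L\}.
\]
By Lemma~\ref{lem:basic}(b) there is $M>\tmax$ with $\PP_x(\Xi(L)\ge M)\le\varepsilon$ for all $x$.

For $0<y<\|u\|$ let $\cA_y:=\{i:u_i>y\}$, which is nonempty. Call $y$ regular if $y>M$ and $|y-u_i|\ge M$ for all $i$. Suppose that $y$ is regular and $\Xi(L)<M$. Throughout $[0,L]$, the frontiers of $\cA_y$ stay above $y>\tmax$ and all others stay below $y$. A server $j\in\cS(\cA_y)$ is thus never idle. Each of its scans stops above level $y$, and so finds a customer with a type in $\cA_y$. Hence $\sum_{i\in\cA_y}W_{ij}(L)\ge L-\min\{r_j(0),L\}$ on this event, and \eqref{eq:balance} yields
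\[
 \sum_{i\in\cA_y}\alpha_i\E_x\Delta_i\le-\eta L+q(x)\qquad\text{for regular }y .
\]
The other levels have Lebesgue measure at most $(2|\cI|+1)M$, and for them the left side is at most $\alpha(\cI)L$. Integrating over $y\in(0,\|u\|)$ gives
\[
 \sum_i\alpha_iu_i\,\E_x\Delta_i\le\|u\|\bigl(q(x)-\eta L\bigr)+C_L,
\]
where $C_L$ does not depend on $x$.

Let $F_0(u):=(\sum_i\alpha_iu_i^2)^{1/2}$, and choose $c_1,c_2>0$ with $c_1\le\|u\|/F_0(u)\le c_2$ for all $u\ne0$. By concavity of the square root,
\[
 F_0(u+\Delta)-F_0(u)\le\frac{2\sum_i\alpha_iu_i\Delta_i+\sum_i\alpha_i\Delta_i^2}{2F_0(u)} .
\]
Together with Lemma~\ref{lem:basic}(b), this shows that there is $K=K(L)$ with
\begin{equation}
\label{eq:F0}
 \E_xF_0(U(L))-F_0(u)\le-c_1\eta L+c_2q(x)+1\qquad\text{if }\|u\|>K .
\end{equation}

\emph{Sufficiency in (a).} Let $c_3:=\max\{c_2,\,4\sqrt{\alpha(\cI)}/\min_j\mu_j\}$, and define the finite nonnegative function
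\[
 f(x):=F_0(u)+c_3\sum_j\mu_j\,\E_xr_j(0).
\]
Since $r_j(L)\le r_j(0)-\min\{r_j(0),L\}+Z(L)$, the Markov property gives
\begin{equation}
\label{eq:f}
 \E_xf(X(L))-f(x)\le\E_xF_0(U(L))-F_0(u)-c_3q(x)+c_3\mu(\cJ)z(L).
\end{equation}
If $\|u\|>K$, the right side is at most $-c_1\eta L+o(L)$, by \eqref{eq:z} and \eqref{eq:F0}. In every state, $U(L)\le u+L\one$, so $F_0(U(L))-F_0(u)\le\sqrt{\alpha(\cI)}\,L$. If $\PP_x(r_j(0)>L)>1/2$ for some $j$, then $q(x)\ge\mu_jL/2$, and the right side of \eqref{eq:f} is at most $-\sqrt{\alpha(\cI)}\,L+o(L)$.

Hence we can fix $L\ge\tmax$ such that the drift in \eqref{eq:f} is at most $-1$ outside
\[
 \cC:=\{x:\|u\|\le K,\ \PP_x(r_j(0)\le L)\ge1/2\text{ for all }j\},
\]
and at most a constant $b$ on $\cC$. By Lemma~\ref{lem:basic}(c), $\PP_x(X(L)=\rest)\ge\varepsilon'$ on $\cC$ for some $\varepsilon'>0$. Let $\sigma:=\min\{n\ge1:X(nL)=\rest\}$. The expected number of $n<\sigma$ with $X(nL)\in\cC$ is at most $1/\varepsilon'$. Summing the drift up to $\sigma$ gives $\E_x\sigma\le f(x)+(b+1)/\varepsilon'$ for every $x$. This proves (a).

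\emph{Part (b).} The derivations of \eqref{eq:balance}--\eqref{eq:F0} also apply to states with vacations. By \eqref{eq:residual}, $q(x)$ is bounded uniformly in $x$ and $L$. So under \eqref{eq:hall}, the estimate \eqref{eq:F0} shows that $F_0\ge0$ is a drift function.

If instead $\alpha(\cA)>\mu(\cS(\cA))$, let $F_1(u):=-\sum_{i\in\cA}\alpha_iu_i$. Since $\sum_iW_{ij}(t)\le t+Z(t)$, \eqref{eq:balance} gives
\[
 \E_xF_1(U(t))-F_1(u)\le-t\bigl(\alpha(\cA)-\mu(\cS(\cA))\bigr)+\mu(\cJ)z(t).
\]
By \eqref{eq:z}, $F_1$ is a drift function, and it is unbounded below. Both claims now follow from Lemma~\ref{lem:criterion}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:invariance}}
\label{app:invariance}
\begin{proof}
We use induction on $|\cI|$. Assume that the theorem holds for all systems with fewer types, which is vacuous if $|\cI|=1$. Suppose that the system with thresholds $\tau$ is not borderline, define $F$ by \eqref{eq:F}, and let $\tau'$ be any threshold vector. By Lemmas~\ref{lem:criterion} and~\ref{lem:F}, it suffices to show that $F$ is a drift function under $\tau'$.

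If $\cB\subsetneq\cI$ is not persistent, then subsystem $\cB$ has an isolated type or is exponentially transient under $\tau$. By the induction hypothesis the same holds under $\tau'$. So Lemma~\ref{lem:dichotomy}(a) applies to subsystem $\cB$ with thresholds $\tau'$.

\emph{Choice of scales.} Let $\varepsilon>0$, to be specified below. Put $N:=\lceil1/\varepsilon\rceil$ and $K_1:=1$. For $n=1,\dots,N$ we choose first $L_n\ge1$ and then $K_{n+1}>K_n+L_n+\tmax$. Writing $E_n(\cB):=E(\cB,K_n,K_{n+1})$, we take them so large that for all $\cB\subsetneq\cI$ and $x\in E_n(\cB)$:
\begin{enumerate}
\item[(i)] if $\cB$ is persistent, the bound of Lemma~\ref{lem:local} holds with $K=K_n$ and $L=L_n$;
\item[(ii)] if $\cB$ is not persistent, then $\E'_x\int_0^{L_n}\ind{\|U_\cB(t)\|\le K_n}\,dt\le\varepsilon L_n$.
\end{enumerate}
To see that (ii) can be arranged, use Lemmas~\ref{lem:split} and~\ref{lem:dichotomy}(a). They bound its left side by a constant depending on $K_n$ but not on $L_n$, plus $L_n\PP'_x(\Omega^c)$.

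Fix $t_*\ge\max_{n\le N}L_n$. Cover $[0,t_*]$ by at most $2t_*/L_n$ intervals of length $L_n$, and apply (ii) at the first entrance to $E_n(\cB)$ in each of them. For every initial state $x$ and every $\cB\subsetneq\cI$ that is not persistent, this gives
\begin{equation}
\label{eq:occupation}
 \int_0^{t_*}\PP'_x\bigl(X(t)\in E_n(\cB)\bigr)\,dt\le2\varepsilon t_* .
\end{equation}
By Lemma~\ref{lem:basic}(b) there is $K_*$ such that, whenever $\|u\|>K_*$,
\begin{equation}
\label{eq:far}
 \PP'_x\bigl(\|U(t)\|\le K_N\bigr)\le\varepsilon\qquad\text{for all }t\le t_* .
\end{equation}

\emph{A scale with a gap.} Fix $x$ with $\|u\|>K_*$. Let $\Gamma_n$ be the set of states with some frontier in $(K_n,K_{n+1})$. Its complement is the disjoint union of the sets $E_n(\cB)$ over $\cB\subseteq\cI$. A state lies in at most $|\cI|$ of the sets $\Gamma_1,\dots,\Gamma_N$. Hence there is $n\le N$, depending on $x$, with
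\begin{equation}
\label{eq:gap}
 \int_0^{2t_*}\PP'_x\bigl(X(t)\in\Gamma_n\bigr)\,dt\le2|\cI|\varepsilon t_* .
\end{equation}
Put $L:=L_n$ and $\Delta_t:=F(U(t+L))-F(U(t))$. If $X(t)\in E_n(\cB)$, then $U_i(t+L)\le K_n+L<K_{n+1}$ for all $i\in\cB$. So either $X(t+L)\in\Gamma_n$, or all these frontiers are at most $K_n$ at time $t+L$. Therefore $\Delta_t>-\theta L/2$ implies one of the following:
\begin{enumerate}
\item $X(t)\in\Gamma_n$ or $X(t+L)\in\Gamma_n$;
\item $X(t)\in E_n(\cI)$;
\item $X(t)\in E_n(\cB)$ for some $\cB\subsetneq\cI$ that is not persistent;
\item $X(t)\in E_n(\cB)$ for some persistent $\cB$, and the event of Lemma~\ref{lem:local} occurs for the process restarted at time $t$.
\end{enumerate}
We bound these by \eqref{eq:gap}, \eqref{eq:far}, \eqref{eq:occupation} and (i), respectively, and obtain
\begin{equation}
\label{eq:bad}
 \frac1{t_*}\int_0^{t_*}\PP'_x\bigl(\Delta_t>-\tfrac12\theta L\bigr)\,dt\le C_1\varepsilon,
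 \qquad C_1:=4|\cI|+2^{|\cI|+1}+2 .
\end{equation}

\emph{Averaging.} Since $F$ is Lipschitz, Lemma~\ref{lem:basic}(b) gives $\E'_x(\Delta_t+\theta L/2)^2\le C_2^2L^2$, where $C_2$ does not depend on $\varepsilon$, $L$, $t$ or $x$. By the Cauchy--Schwarz inequality and \eqref{eq:bad},
\[
 \frac1{t_*}\int_0^{t_*}\E'_x\Delta_t\,dt\le-\tfrac12\theta L+C_2L\sqrt{C_1\varepsilon}\le-\tfrac13\theta L,
\]
where we now specify $\varepsilon$ by $C_2\sqrt{C_1\varepsilon}=\theta/6$. On the other hand,
\[
 \int_0^{t_*}\Delta_t\,dt=\int_0^L\bigl(F(U(t_*+t))-F(U(t))\bigr)\,dt .
\]
By Lemma~\ref{lem:basic}(b), the expectation of the right side is at least $L\bigl(\E'_xF(U(t_*))-F(u)\bigr)-C_3L^2$, where $C_3$ does not depend on $L$, $t_*$ or $x$. Thus
\[
 \E'_xF(U(t_*))-F(u)\le-\tfrac13\theta t_*+C_3\max_{n\le N}L_n\qquad\text{whenever }\|u\|>K_* .
\]
The scales $L_n$ do not depend on $t_*$, so the right side is at most $-1$ for all large $t_*$. Hence $F$ is a drift function under $\tau'$.
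\end{proof}

\subsection{Proof of Lemma~\ref{lem:basic}}
\begin{proof}
Fix $i$ and $t$. Put $D_i:=a_i(t)-a_i(0)=t+u_i-U_i(t)$ and $N_i:=\sum_jN_{ij}(t)$, so that $N_i$ counts the points of $\Pi_i$ in $(a_i(0),a_i(t)]$. The dynamics use no point of $\Pi_i$ beyond $y$ until $a_i$ exceeds $y$. Hence the event $\{a_i(t)\le y\}$ is determined by $\Pi_i\cap(-\infty,y]$, the other primitives and the initial residual times. So $a_i(t)\le t$ is a bounded stopping time for $\Pi_i$, in its filtration enlarged by these independent variables. Optional stopping gives
\[
 \E_xN_i=\lambda_i\E_xD_i,\qquad \E_x\bigl[2^{-N_i}e^{\lambda_iD_i/2}\bigr]=1 .
\]
The first identity is (a).

By the second identity and the Cauchy--Schwarz inequality, $\E_xe^{\lambda_iD_i/4}\le(\E_x2^{N_i})^{1/2}$. Now $N_{ij}(t)$ exceeds by at most one the number of renewals in $[0,t]$ of the service time sequence of line $(ij)$. These renewal counts do not depend on $x$, and have all exponential moments because $G_{ij}(\{0\})=0$. Since $\Xi(t)\le t+\max_iD_i$, the exponential bound in (b) holds with $\kappa=\min_i\lambda_i/4$. In particular $\sup_x\E_x\Xi(1)^2<\infty$. The second moment bound follows from the Markov property and Minkowski's inequality over $\lceil t\rceil$ unit intervals. None of these bounds depends on the law of the initial residual times.

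For (c), suppose that no $\Pi_i$ has a point in $(-u_i,t]$ and that $r_j(0)\le t$ for all $j$. Then all servers are idle at time $t\ge\tmax$, so $X(t)=\rest$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:compare}}
\begin{proof}
By the Markov property and the monotonicity of $\varphi$,
\begin{equation}
\label{eq:super}
 V(x)\ge\E_x[V(X(t));T>t].
\end{equation}
Note also that $T$ is determined by the customers' arrival times, the initial residual times and the service time sequences.

(a) Let $\delta:=\|u-v\|$. With probability $e^{-|\cJ|h_1\delta}$ no vacation ends by time $\delta$, so \eqref{eq:super} gives $V(u^\circ)\ge e^{-|\cJ|h_1\delta}V((u+\delta\one)^\circ)$. Now start from $(u+\delta\one)^\circ$. With probability at least $e^{-2\ls\delta}$, no $\Pi_i$ has a point in $(-u_i-\delta,-v_i]$. Given this event, $T$ has the same law as under $\PP_{v^\circ}$. This proves (a) with $\ell:=|\cJ|h_1+2\ls$.

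(b) Suppose first that all servers are occupied. By \eqref{eq:residual}, the joint density of their residual times is at least $c_1$ times that of $(y_0+\xi_j)_{j\in\cJ}$. Here the $\xi_j$ are independent exponentials of rate $h_1$, and $c_1:=(h_0e^{-h_1y_0}/h_1)^{|\cJ|}$. With the latter residual times, the system evolves from time $y_0$ on as if started in $(u+y_0\one)^\circ$. Using (a),
\begin{equation}
\label{eq:alloccupied}
 V(u,s)\ge c_1V((u+y_0\one)^\circ)\ge c_1e^{-\ell y_0}V(u^\circ).
\end{equation}

Now suppose only that some server is occupied, and let $t_1:=\tmax+1$. Let $\mathcal E$ be the event that no service or vacation ends by time $t_1$ and all servers are occupied at time $t_1$. We claim that $\mathcal E$ occurs if the following independent events do:
\begin{itemize}
\item every initially occupied server has residual time above $t_1$;
\item the first new service time on every line exceeds $t_1$;
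\item every $\Pi_i$ has at least $|\cJ|$ points in $(0,1]$.
\end{itemize}
Indeed, nothing then ends by time $t_1$. If server $j$ were idle at time $t_1$, fewer than $|\cJ|$ customers would have started service. Some compatible customer who arrived in $(0,1]$ would then be waiting and eligible for $j$, which is impossible.

By \eqref{eq:residual}, it follows that $\PP_x(\mathcal E)\ge c_2$ for some $c_2>0$ independent of $x$. On $\mathcal E$ we have $T>t_1$ and $\|U(t_1)-u\|\le t_1$. Combining \eqref{eq:super}, \eqref{eq:alloccupied} and (a) gives (b) with $c:=c_1c_2e^{-\ell(y_0+t_1)}$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:criterion}}
\begin{proof}
Choose $t>\tmax$ and $K\ge\tmax$ such that \eqref{eq:drift} holds and $\PP_x(r_j(0)\le t)\ge1/2$ for all $x$ and $j$. Put $X_n:=X(nt)$ and $\cC:=\{x:\|u\|\le K\}$. By Lemma~\ref{lem:basic}(c) there is $\varepsilon\in(0,1)$ with $\PP_x(X_1=\rest)\ge\varepsilon$ on $\cC$.

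Let $\Psi(x):=e^{\delta F(u)}$. Use $e^y\le1+y+y^2e^{|y|}$, the Lipschitz property of $F$ and Lemma~\ref{lem:basic}(b). For small $\delta>0$ they give constants $0<\rho<1\le b$ with
\[
 \E_x\Psi(X_1)\le\rho\Psi(x)\quad(x\notin\cC),\qquad
 \E_x\Psi(X_1)\le b\Psi(x)\quad(x\in\cC).
\]
Let $\sigma:=\min\{n\ge1:X_n=\rest\}$, and let $\nu_n$ be the number of $k\in\{0,\dots,n-1\}$ with $X_k\in\cC$. Then both
\[
 \rho^{-n}(\rho/b)^{\nu_n}\Psi(X_n)
 \qquad\text{and}\qquad
 (1-\varepsilon)^{-\nu_n}\ind{\sigma>n}
\]
are supermartingales. Let $a,w>0$. Apply Markov's inequality to the first on $\{\nu_n\le an\}$, and to the second, at time $n-1$, on $\{\nu_n>an\}$. This gives
\begin{equation}
\label{eq:geometric}
 \PP_x\bigl(\sigma\ge n,\ \Psi(X_n)\ge w\bigr)
 \le\frac{\Psi(x)}{w}\,\rho^n(b/\rho)^{an}+(1-\varepsilon)^{an-1}.
\end{equation}
For small $a$, the right side decays geometrically in $n$.

If $F$ is bounded below, take $w=\inf\Psi>0$. Then $\sigma$ has a geometric tail, and $T\le t\sigma$ gives exponential stability.

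Suppose that $F$ is unbounded below. Taking $w=\Psi(\rest)$ in \eqref{eq:geometric} shows that $\PP_x(\sigma=n)$ decays geometrically. Once all servers are idle, they stay idle for a further time $t$ with probability at least $e^{-\ls t}$. Hence
\[
 \PP_{x_i}\bigl((n-1)t<T\le nt\bigr)\le e^{\ls t}\,\PP_{x_i}(\sigma=n),
\]
so $\E[e^{\theta R};R<\infty]<\infty$ for small $\theta>0$.

It remains to show that $\PP(R=\infty)>0$. Every state with all servers idle lies in $\cC$, and $\Psi(X_n)$ stopped on entering $\cC$ is a supermartingale. Therefore
\[
 \PP_{u^\circ}(T<\infty)\le e^{\ls t}\,\PP_{u^\circ}(X_n\in\cC\text{ for some }n)
 \le e^{\ls t}\,\frac{e^{\delta F(u)}}{\inf_\cC\Psi}.
\]
The infimum is positive because $F$ is Lipschitz, so the right side is below one for a suitable $u$. Lemma~\ref{lem:compare} with $\varphi(T)=\ind{T=\infty}$ now gives $\PP_{x_i}(T=\infty)>0$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:F}}
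\begin{proof}
Let $V(x):=\E_x[e^{\theta T};T<\infty]$, so that $F(u)=\log V(u^\circ)$. We have $V(u^\circ)>0$ by Lemma~\ref{lem:basic}(c). Since $V(x_i)<\infty$, Lemma~\ref{lem:compare} shows that $V(u^\circ)<\infty$ for all $u$ and that $F$ is $\ell$-Lipschitz. On $\{T>t\}$ some server is occupied at time $t$. The Markov property and Lemma~\ref{lem:compare}(b) thus give
\begin{equation}
\label{eq:Vdecay}
 V(x)\ge e^{\theta t}\,\E_x[V(X(t));T>t]\ge c\,e^{\theta t}\,\E_x\bigl[e^{F(U(t))};T>t\bigr].
\end{equation}
For $x=u^\circ$ this is \eqref{eq:Fdecay}.

If the system is exponentially stable, then $\PP_{x_i}(T=\infty)=0$. Lemma~\ref{lem:compare} with $\varphi(T)=\ind{T=\infty}$ gives $\PP_{u^\circ}(T=\infty)=0$ for all $u$, so $F\ge0$. If the system is exponentially transient, choose $i$ with $\PP_{x_i}(T=\infty)>0$. Letting $t\to\infty$ in \eqref{eq:Vdecay} with $x=x_i$ shows that $\inf F=-\infty$.
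\end{proof}

\subsection{Proof of Lemma~\ref{lem:split}}
\begin{proof}
The servers in $\cS(\cH)$ are occupied at time zero, because $M>\tmax$. We work on $\Omega$ and argue by induction over the jump times in $[0,L]$. During this interval all frontiers of types in $\cB$ are at most $K+L$.

Consider a scan by $j\in\cS(\cH)$ in the upper system. On reaching level $v$, it has lowered the frontier of every compatible type in $\cH$ to at most $v$, and there is at least one such type. On $\Omega$ the scan therefore finds a customer at a level above $K+L+\tmax$. Down to that level, the scan in the full system meets no threshold and moves no frontier of $\cB$. So the two scans agree, and $j$ remains occupied.

The servers outside $\cS(\cH)$ are compatible only with types in $\cB$, and they include all idle servers. Their scans, the starts at idle servers and the flow of $U_\cB$ are thus those of subsystem $\cB$, while $U_\cH$ grows at unit rate between scans. This proves the first claim. Lemma~\ref{lem:basic}(b) for the upper system gives $\PP_x(\Omega^c)\le CL^2/(M-K-L-\tmax)^2$, which proves the second.
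\end{proof}

\subsection{Proof of Lemma~\ref{lem:dichotomy}}
\begin{proof}
(a) With an isolated type, the integral is at most $K$. Otherwise, \eqref{eq:residual} and Lemma~\ref{lem:basic}(c) give $t_0,\varepsilon>0$ such that
\[
 \varepsilon\,\PP_x(\|U(t)\|\le K)\le\PP_x(X(t+t_0)=\rest)\qquad\text{for all $x$ and $t$}.
\]
The expected total time spent in $\rest$ is at most $1/(\ls\PP(R=\infty))<\infty$. Integrating over $t$ proves (a).

(b) The function $p(t):=\PP_\rest(X(t)=\rest)$ satisfies $p(t+t')\ge p(t)p(t')$ and $e^{-\ls t}\le p(t)\le1$. By Fekete's lemma, $\gamma:=-\lim_{t\to\infty}t^{-1}\log p(t)$ exists and $p(t)\le e^{-\gamma t}$ for all $t$.

Suppose that $\gamma>0$. Then $\int_0^\infty e^{\gamma t/2}p(t)\,dt<\infty$. The second sojourn in $\rest$ contributes at least $\ls^{-1}\E[e^{\gamma R/2};R<\infty]$ to this integral, so that expectation is finite. The expected total time in $\rest$ is also finite, so $\PP(R=\infty)>0$. The system would be exponentially transient, contrary to assumption. Hence $\gamma=0$. Finally, with $t_1:=\tmax+1$,
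\[
 \PP_{0^\circ}(X(t)=\rest)\ge\PP_{0^\circ}(X(t_1)=\rest)\,p(t-t_1),
\]
and the first factor is positive by Lemma~\ref{lem:basic}(c).
\end{proof}

\subsection{Proof of Lemma~\ref{lem:local}}
\begin{proof}
Let $L\ge1$, $M>K+L+\tmax$ and $x=(u,s)\in E(\cB,K,M)$. Let $\Omega$ be the event of Lemma~\ref{lem:split}, and put
\[
 v:=(0_\cB,u_\cH),\qquad D:=F(0_\cB,Y(L))-F(v).
\]
Both $D$ and $\Omega$ are determined by the upper system, which is the same under $\tau$ and $\tau'$. Let $Q^\circ$ be its law when it starts from $u_\cH$ with all servers on vacation. Let $Q^s$ be its law when it starts from the restriction of $x$.

\emph{The system with thresholds $\tau$.} Start it from $v^\circ$, so that subsystem $\cB$ starts from $0^\circ$. Let $\mathcal E$ be the event that $X^\cB(L)$ is the state $\rest$ of that subsystem, or the sure event if $\cB=\emptyset$. This event is independent of the upper system, and has probability $e^{-o(L)}$ by Lemma~\ref{lem:dichotomy}(b). On $\Omega\cap\mathcal E$, Lemma~\ref{lem:split} gives $T>L$, $U_\cH(L)=Y(L)$ and $U_i(L)\le\tmax$ for $i\in\cB$. Hence $F(U(L))-F(v)\ge D-\ell\tmax$ there, and \eqref{eq:Fdecay} yields
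\[
 \E_{Q^\circ}\bigl[e^D;\Omega\bigr]\le\frac{e^{\ell\tmax-\theta L}}{c\,\PP_{v^\circ}(\mathcal E)}=e^{-\theta L+o(L)} .
\]
The term $o(L)$ does not depend on $x$ or $M$. By Markov's inequality,
\begin{equation}
\label{eq:Qcirc}
 Q^\circ\bigl(D>-\tfrac34\theta L,\ \Omega\bigr)\le e^{-\theta L/4+o(L)} .
\end{equation}

\emph{Change of the initial server states.} Given the initial residual times $r_j(0)$, $j\in\cS(\cH)$, the path $Y$ has the same law under $Q^s$ and $Q^\circ$. By \eqref{eq:residual}, the likelihood ratio of these residual times under $Q^s$ with respect to $Q^\circ$ is at most $\exp(h_1\sum_jr_j(0))$. So \eqref{eq:Qcirc} gives
\[
 Q^s\bigl(D>-\tfrac34\theta L,\ \Omega\bigr)
 \le e^{h_1\sqrt L-\theta L/4+o(L)}+Q^s\Bigl(\sum_{j\in\cS(\cH)}r_j(0)>\sqrt L\Bigr).
\]
By the tail bound in \eqref{eq:residual}, the right side is at most $\varepsilon/2$ for all large $L$, uniformly in $x$ and $M$.

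\emph{The system with thresholds $\tau'$.} Take such an $L$ that also satisfies $2\ell K\le\theta L/4$. By Lemma~\ref{lem:split}, choose $M$ with $\PP'_x(\Omega^c)\le\varepsilon/2$ for all $x\in E(\cB,K,M)$. Suppose that $\Omega$ occurs and $U_i(L)\le K$ for all $i\in\cB$. Then $U_\cH(L)=Y(L)$, and the Lipschitz property gives
\[
 F(U(L))-F(u)\le D+2\ell K\le D+\tfrac14\theta L .
\]
The event in the lemma is thus contained in $\Omega^c\cup\bigl(\Omega\cap\{D>-\tfrac34\theta L\}\bigr)$, which has probability at most $\varepsilon$.
\end{proof}

\end{document}
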